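\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Proof}{\noindent{\bf\underline{Proof}.}\ }
\newcommand{\fine}{~~\rule{1mm}{2mm}\par\medskip}

\title{Controllability via boundary traction when rays only touch the controlled boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A body, elastic or with persistent memory, is clamped on some components $\Gamma_0$ of its boundary and is controlled on the remaining ones, $\Gamma_1$. We ask whether exact controllability by a square integrable traction implies the geometric control condition, as controllability by the deformation does. It does not: for the traction, diffractive contacts count. Let the boundary and the coefficients be smooth, with no contact of infinite order between geodesics and boundary, and let $T_N$ be the supremum of the lengths of the rays which do not touch $\Gamma_1$. Controllability in the energy space fails for $T<T_N$. It holds for $T>T_N$, provided that the rays of length $T$ which violate the geometric control condition are not tangent to $\Gamma_0$. When the traction acts on the whole boundary this proviso is void, and we obtain a necessary and sufficient condition and the sharp control time. We also exhibit a plane region which is controllable by the traction but never by the deformation.
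\end{abstract}

\section{Introduction}
Let a viscoelastic body occupy a bounded connected open set $\Omega\subset\R^d$, $d\ge2$, and let its displacement solve
\begin{equation}\label{eq:memory}
w''=Lw+bw+\int_0^tK(t-s)w(s)\dd s\,,\qquad L={\rm div}\,(a(x)\nabla)\,.
\end{equation}
We write $\gamma_0w$ for the trace of $w$ on $\partial\Omega$ and $\gamma_1w=\nu\cdot a\nabla w$ for the exterior conormal derivative. The control $f$ is a traction:
\begin{equation}\label{eq:bc}
\gamma_0w=0\ \mbox{ on }\Gamma_0\,,\qquad \gamma_1w=f\ \mbox{ on }\Gamma_1\,.
\end{equation}
The case $b=0$, $K=0$ is the \emph{associated wave equation}
\begin{equation}\label{eq:wave}
u''=Lu\,.
\end{equation}

Let $\Sigma_T=(0,T)\times\Gamma_1$ and let $H^1_{\Gamma_0}(\Omega)$ consist of the $H^1$ functions which vanish on $\Gamma_0$. The system is \emph{traction controllable} at time $T$ if controls $f\in L^2(\Sigma_T)$ steer $(w,w')$ from any element of $H^1_{\Gamma_0}(\Omega)\times L^2(\Omega)$ to any other. It is \emph{deformation controllable} if the same holds in $L^2(\Omega)\times H^{-1}(\Omega)$ when the condition on $\Gamma_1$ is $\gamma_0w=f$.

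Our standing assumptions are:
\begin{enumerate}
\item $\partial\Omega$ is of class $C^\infty$, $\Gamma_1$ is a nonempty union of its components and $\Gamma_0=\partial\Omega\setminus\Gamma_1$ (possibly empty).
\item $b$ is a real number and $K$ is real and continuous.
\item The real symmetric matrix $a(x)$ is smooth and positive definite on $\R^d$, and is the identity for large $|x|$. Lengths and geodesics refer to the metric $a^{-1}$.
\item No geodesic has a contact of infinite order with $\partial\Omega$.
\end{enumerate}

Let $D$ be the component of $\R^d\setminus\Gamma_0$ which contains $\Omega$. A \emph{ray} is a generalized geodesic of $D$ in the sense of~\cite{MS}. So a ray reflects or glides on $\Gamma_0$, but \emph{it goes straight through $\Gamma_1$}. By assumption~4, rays are determined by their initial data and depend continuously on them. We define two numbers $T_N\le T_D\le+\infty$:
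\begin{align*}
T_N&=\sup\,\{\mbox{lengths of the rays contained in }\overline\Omega\setminus\Gamma_1\}\,,\\
T_D&=\sup\,\{\mbox{lengths of the rays contained in }\overline\Omega\}\,.
\end{align*}
A point where a ray touches $\Gamma_1$ without leaving $\overline\Omega$ is called diffractive. The geometric control condition of Bardos, Lebeau and Rauch disregards these points: it is the condition $T>T_D$. It is sufficient for controllability under several boundary conditions, including that of Neumann~\cite{BLR}. Burq and G\'erard proved that it is sharp for the deformation:

\begin{Theorem}[\cite{BLR,BG97}]\label{teo:BG}
Let $L=\Delta$. Eq.~(\ref{eq:wave}) is deformation controllable if $T>T_D$, and it is not if $T<T_D$.
\end{Theorem}

Traction controllability of~(\ref{eq:wave}) was studied with multipliers in~\cite{LT}. Pandolfi lifted it to the system with memory in the following form (for which a $C^2$ boundary suffices).

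\begin{Theorem}[\cite{P18}]\label{teo:P}
Let $L=\Delta$, $\Gamma_0\neq\emptyset$ and $T_0=2\inf_{x_0}\sup_{x\in\Omega}|x-x_0|$. Suppose that, at every time $T>T_0$, Eq.~(\ref{eq:wave}) is traction controllable and Eq.~(\ref{eq:memory}) is deformation controllable. Then Eq.~(\ref{eq:memory}) is traction controllable at these times.
\end{Theorem}

Is the second hypothesis a consequence of the first? In view of Theorem~\ref{teo:BG}, we are asking whether $T_D$ is the sharp time for the traction too. The next theorem identifies $T_N$ as the relevant time instead.

\begin{Theorem}\label{teo:main}
Under assumptions 1--4:
\begin{enumerate}
\item if $T<T_N$ then system~(\ref{eq:memory}) is not traction controllable at time $T$;
\item if $T>T_N$ and if
\begin{equation}\label{eq:H}
\mbox{no ray of length $T$ contained in $\overline\Omega$ is anywhere tangent to $\Gamma_0$,}
\end{equation}
then system~(\ref{eq:memory}) is traction controllable at time $T$.
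\end{enumerate}
\end{Theorem}

Condition~(\ref{eq:H}) is void if $T>T_D$, and also if $\Gamma_0=\emptyset$. Hence:

\begin{Corollary}\label{cor:whole}
Let assumptions 1--4 hold and let $\Gamma_1=\partial\Omega$. System~(\ref{eq:memory}) is traction controllable at some time if and only if the geodesic arcs contained in the \emph{open} set $\Omega$ have bounded lengths. The supremum of these lengths is the infimum of the control times.
\end{Corollary}

The two times can be very different, and so our question has a negative answer:

\begin{Theorem}\label{teo:examples}
Let $d=2$ and $L=\Delta$. The following holds for every $b$ and $K$.
\begin{enumerate}
\item There is a region bounded by five circles, three of which form $\Gamma_1$, where~(\ref{eq:memory}) is traction controllable for large $T$ and is not deformation controllable for any $T$.
\item For every $l>0$ there is a simply connected region, with $\Gamma_1=\partial\Omega$, where~(\ref{eq:memory}) is traction controllable at time $11$ and is not deformation controllable at any time $T<l$.
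\end{enumerate}
\end{Theorem}

\begin{Remark}{\rm
On the scope of these results:
\begin{itemize}
\item to our knowledge they are new already for the wave equation, except for statement~1 of Theorem~\ref{teo:main}, which follows from a classical construction;
\item we do not treat the time $T=T_N$, and we do not know whether~(\ref{eq:H}) can be removed;
\item the examples rely on exact tangencies. We make no claim that $T_N<T_D$ is a typical situation.
\end{itemize}}
\end{Remark}

The idea of the proof is as follows. A wave whose Cauchy data on $\Gamma_1$ are small, once extended by zero, does not feel $\Gamma_1$. This device is used in~\cite{BLR}, and it shows that the wave concentrates on rays contained in $\overline\Omega$. We show that, at frequency $1/h$, the same remains true of a piece of the wave of size $h^{1/3}$ in phase space. An uncertainty principle then implies that where this piece can pass, a ray can pass without touching $\Gamma_1$.

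That principle, Lemma~\ref{lem:unc}, is a variant of a theorem of Tsirelson on the harmonic oscillator~\cite{Ts}, and its proof uses his two ingredients: the theorem of F. and M. Riesz and a Hilbert--Schmidt estimate. Lemma~\ref{lem:trace} is a weighted form of the bounds on normal derivatives in~\cite{Tat,CHT,Tacy}. It is known that traces of Neumann solutions can be large near tangential rays~\cite{Tat,BHT}. For \emph{distributed} controls or dampings, rays which run along the border of the active region can be harmless, as in Lebeau's hemisphere~\cite{Leb} and in the paper~\cite{BG20} on the torus, which also uses a second microlocalization. Here, instead, the rays meet the active region at isolated instants. For control from an interior hypersurface, transversal crossings are assumed in~\cite{GaL}.

Sect.~\ref{sec:prelim} contains the examples and the tools from semiclassical analysis. In Sect.~\ref{sec:memory} we reduce controllability of~(\ref{eq:memory}) to an inequality for waves of high frequency, and we prove the negative statements. The inequality is proved in Sect.~\ref{sec:proof}.

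\subsection{Notations and operators}
Let $A$ be the selfadjoint realization of $L$ in $L^2(\Omega)$ with the conditions~(\ref{eq:bc}), $f=0$. We fix a real orthonormal basis $\{\varphi_n\}$ with $A\varphi_n=-\mu_n^2\varphi_n$, $\mu_n\ge0$, and we put
\[
V^s={\rm dom}\,(1-A)^{s/2}\,,\qquad \HH^s=V^s\times V^{s-1}
\]
(dual spaces for negative exponents). Thus $\HH^1$ is the energy space. Traces are taken on $\Gamma_1$ unless otherwise stated. The map $\gamma_0$, with values in $L^2(\Gamma_1)$, is bounded on $V^{3/4}$, and
\begin{equation}\label{eq:traceineq}
\|\gamma_0y\|^2\le C\|y\|\,\|y\|_{V^1}\,.
\end{equation}
Norms without subscript are $L^2$ norms in the space variable.

We fix a smooth function $r$ on $\R^d$, constant for large $|x|$, which vanishes exactly on $\Gamma_1$, has $\nabla r\ne0$ there, and is positive in $\Omega$. Then $\overline D\cap\{r>0\}=\overline\Omega\setminus\Gamma_1$.

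The parameter $h>0$ is small and
\[
\ep=h^{1/2}\,,\qquad \delta=h^{1/3}\,,\qquad\mbox{so that } h/\delta=\delta^2\,.
\]
\emph{Negligible} means $O(h^k)$ for every $k$. The semiclassical Weyl quantization of $q(x,\xi)$ is $q^w$, and $\langle s\rangle=(1+|s|^2)^{1/2}$. Spectral projections of a selfadjoint operator $R$ are written $\one_{R\le c}$ and so on. Finally,
\[
p(x,\xi)=\tfrac12\,a(x)\xi\cdot\xi\,,\qquad P=-\tfrac{h^2}{2}L\,,\qquad U(t)=e^{-itP/h}\,,
\]
where $P$ acts in $L^2(D)$ with the Dirichlet condition. If $D$ is unbounded we intersect it with a large ball, whose boundary is not reached by the rays we consider. Note that $U(t)$ ignores $\Gamma_1$. The Hamiltonian flow of $p$, with reflections on $\Gamma_0$, is $\Phi_t$. Its trajectories project to rays, which have unit speed when $p=1/2$.

\section{Preliminaries on rays and wave packets}\label{sec:prelim}

\subsection{Two examples}\label{sec:examples}
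We describe the regions in Theorem~\ref{teo:examples}. That theorem then follows from Theorem~\ref{teo:main} and Remark~\ref{rem:deformation} below.

\emph{First example.} From the disc $|x|<20$ we remove the two closed discs of radius $1$ centered at $(\pm5,0)$, whose boundaries form $\Gamma_0$, and the two closed discs of radius $1/2$ centered at $(-1,1/2)$ and $(1,-1/2)$. The periodic ray on the segment $[-4,4]\times\{0\}$ is contained in $\overline\Omega$, so that $T_D=+\infty$. It is normal to $\Gamma_0$ and it touches $\Gamma_1$ at every passage. We claim that it is the only sufficiently long ray in $\overline\Omega$. This gives $T_N<+\infty$, and~(\ref{eq:H}) for large $T$.

At a reflection, the jump of $x_2'$ is a nonnegative multiple of $x_2$. Hence $|x_2(t)|$ is convex along any ray. In particular, the periodic ray is the only one which is bounded for $t\in\R$. By compactness, a long ray in $\overline\Omega$ is close to the periodic one during a complete round trip. Since it does not enter the small discs, it has $x_2\le0$ when $x_1=-1$ and $x_2\ge0$ when $x_1=1$. So $x_2$ vanishes on the way out and again on the way back. By convexity it vanishes in between, which proves the claim.

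\emph{Second example.} We take the part $0\le x_1\le l$ of the channel $|x_2-\sin x_1|<1$, and we close it with two smooth caps which lie in the channel and satisfy assumption~4. The closure contains $[0,l]\times\{0\}$, so that $T_D\ge l$. A segment in the open channel has $x_2>0$ where $\sin x_1=1$ and $x_2<0$ where $\sin x_1=-1$. An affine function changes sign at most once, so the horizontal extent of the segment is at most $3\pi$. Hence $T_N\le(9\pi^2+16)^{1/2}<11$.

\subsection{Wave packets}\label{sec:packets}
Let $\lambda$ be $\ep$ or $\delta$. A family of functions $y$ is \emph{$\lambda$-concentrated at} $\sigma=(x^0,\xi^0)$ if, for every $k\ge0$, any product of $k$ of the operators $x_j-x_j^0$, $-ih\partial_j-\xi^0_j$ maps $y$ to a function of norm at most $C_k\lambda^k$. The center $\sigma$ varies in a compact set and the constants are uniform in all the parameters. A \emph{packet} is an $\ep$-concentrated family. Equivalently,
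\begin{equation}\label{eq:packet}
y(x)=h^{-d/4}e^{i\xi^0\cdot x/h}\,Y\big((x-x^0)/\ep\big)
\end{equation}
with $Y$ in a bounded subset of the Schwartz space. The choice $Y=\pi^{-d/4}e^{-|x|^2/2}$ gives the coherent states $e_\sigma$, for which
\begin{equation}\label{eq:parseval}
\int|\langle G,e_\rho\rangle|^2\dd\hat\rho=\|G\|^2\,,\qquad {\rm d}\hat\rho=(2\pi h)^{-d}\dd\rho\,.
\end{equation}
A packet at $\sigma$ satisfies $|\langle y,e_\rho\rangle|\le C_k\langle(\rho-\sigma)/\ep\rangle^{-k}$. So~(\ref{eq:parseval}) and Young's inequality give
\begin{equation}\label{eq:bessel}
\int\sup_y|\langle G,y\rangle|^2\dd\hat\sigma\le C\|G\|^2\,,
\end{equation}
where the supremum is over the packets at $\sigma$ with given constants.

Let $I$ be a compact interval with $0$ in its interior. Let $\rho_*=(x_*,\xi_*)$, with $x_*\in D$ and $p(\rho_*)=1/2$, be the initial datum of a ray $x(t)$ which is never tangent to $\Gamma_0$ for $t\in I$. This ray has finitely many reflections. We fix $c_0>0$ such that the Euclidean distance from $\Gamma_0$ to $\Gamma_1\cup\{x_*\}$ exceeds $4c_0$, and we put
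\[
J=\{t\in I:\ {\rm dist}\,(x(t),\Gamma_0)\ge c_0\}\,.
\]
Let $N$ be a ball centered at $\rho_*$, so small that the rays issued from the doubled ball are never tangent to $\Gamma_0$ and stay within $c_0/2$ of $x(t)$ for $t\in I$. We call these data a \emph{tube}. For $t\in J$, $\Phi_t$ is a smooth symplectic map near $\overline N$.

We use the following standard facts. See~\cite[Chapters~4 and~11]{Zw} for the calculus, \cite[Appendix~A]{DZ} for transversal reflections and~\cite[Sect.~3]{DG} for Egorov's theorem in the class $S_{1/3}$, where each derivative of a symbol costs a factor $\delta^{-1}$.
\begin{itemize}
\item[(a)] If $y$ is $\lambda$-concentrated at $\sigma$ and a smooth symbol $q$ of polynomial growth vanishes to order $k$ at $\sigma$, then $\lambda^{-k}q^wy$ is $\lambda$-concentrated at $\sigma$.
\item[(b)] For $t\in J$, on functions microlocalized near $\overline N$, the operator $U(t)$ is a microlocally unitary Fourier integral operator associated with $\Phi_t$, up to a negligible error. For $t\in I\setminus J$ it maps these functions to functions which are negligible near $\Gamma_1$, with all their derivatives.
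\item[(c)] Conjugation by such an operator obeys Egorov's theorem, also in $S_{1/3}$. The $j$-th term of the expansion is $h^j$ times a differential expression of order at most $2j$ in the transported symbol.
\end{itemize}
By (a) and (c), $U(t)$ carries $\lambda$-concentration at $\rho\in N$ to $\lambda$-concentration at $\Phi_t\rho$ for $t\in J$. Local changes of coordinates preserve concentration too. Concentrated functions are tacitly cut off at a fixed small distance from their centers, and the negligible errors so produced are omitted.

We fix a real function $\vartheta_0$ with $\vartheta_0(0)=1$ and Fourier transform in $C_c^\infty(\R)$, and we define
\[
\vartheta_1(s)=\frac{1-\vartheta_0(s)}{s}\,,\qquad F_j=\vartheta_j\Big(\frac{P-1/2}{\ep}\Big)\,,\qquad
\omega=\frac{|\dot r|+\ep}{\ep}\Big\langle\frac r\ep\Big\rangle^{-2}\,.
\]
Here $\dot r=a\xi\cdot\nabla r$ is the derivative of $r$ along the flow. Note that $\omega\le C/\ep$ on compact sets.

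\begin{Lemma}\label{lem:trace}
Given a tube, there is a constant $C$ such that
\begin{equation}\label{eq:omega}
\int_J\omega(\Phi_t\rho)\dd t\le C\qquad(\rho\in N)
\end{equation}
and, for $t\in J$, $j=0,1$ and $G\in L^2(\Gamma_1)$,
\begin{equation}\label{eq:schur}
\int_N\frac{|\langle G,h\gamma_1F_jU(t)e_\rho\rangle|^2}{\omega(\Phi_t\rho)}\dd\hat\rho\le C\|G\|^2\,.
\end{equation}
\end{Lemma}
\Proof By assumption~4 and compactness there are $k$ and $c>0$ such that, where $|r|\le c$, one of the first $k$ derivatives of $r$ along the flow has modulus at least $c$. We divide $I$ into intervals of a fixed small length. On each of them either $|r|\ge c/2$, and then $\omega\le C\ep$, or one of these derivatives has no zero. In the second case $\dot r$ has fewer than $k$ zeros by Rolle's theorem, and so $\int\ep^{-1}|\dot r|\langle r/\ep\rangle^{-2}\dd t\le k\pi$. This proves~(\ref{eq:omega}).

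The function $y=U(t)e_\rho$ is a packet at $\sigma=\Phi_t\rho$. Let $E=(p(\sigma)-1/2)/\ep$. We have
\[
F_jy=\frac1{2\pi}\int\hat\vartheta_j(s)\,e^{isE}\,\big[e^{is(P-p(\sigma))/\ep}y\big]\dd s\,.
\]
Both functions $\hat\vartheta_j$ have compact support and are smooth except for at most one jump. The bracket is an evolution over a time $O(\ep)$, so it is a packet at $\sigma$. By (a), its derivative in $s$ is a packet too. One integration by parts shows that $\langle E\rangle F_jy$ is a packet at $\sigma$.

We take $\sigma$ as the variable of integration in~(\ref{eq:schur}), which preserves the measure. The centers far from $\Gamma_1$ give a negligible contribution. For the others we use finitely many charts $(x',x_d)$ with $x_d=r$, so that $\dot r=\partial p/\partial\xi_d$. The principal symbol of $h\gamma_1$ is a smooth multiple of $\dot r$. By (a) and~(\ref{eq:packet}), for $\sigma=(x',x_d,\xi',\xi_d)$,
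\[
h\gamma_1F_jy=\langle E\rangle^{-1}\,(|\dot r(\sigma)|+\ep)\,\ep^{-1/2}\langle x_d/\ep\rangle^{-2}\;\tilde y\,,
\]
where $\tilde y$ is a packet in $d-1$ variables at $(x',\xi')$. We apply~(\ref{eq:bessel}) in dimension $d-1$. It remains to bound, uniformly in $(x',\xi')$, the integral
\[
\iint\Big\langle\frac{x_d}\ep\Big\rangle^{-2}\,\frac{|\partial_{\xi_d}p|+\ep}{\ep}\,\Big\langle\frac{p-1/2}{\ep}\Big\rangle^{-2}\dd\xi_d\,\frac{{\rm d}x_d}{\ep}
\]
over a bounded set. It is bounded because $p$, being quadratic in $\xi_d$, has two intervals of monotonicity.\fine

\section{The system with persistent memory}\label{sec:memory}
The solution of~(\ref{eq:memory})--(\ref{eq:bc}) is defined through its Fourier coefficients:
\[
w_n''=-\mu_n^2w_n+bw_n+K*w_n+\int_{\Gamma_1}f\,\gamma_0\varphi_n\dd\Gamma\,.
\]
The pair $(w,w')$ is continuous with values in $\HH^0$, and the final condition is read in this space. By linearity we may start from rest. Let $\psi$ and $\phi$ solve respectively~(\ref{eq:memory}) and~(\ref{eq:wave}), with $f=0$ and the same initial data $\Psi=(\psi_0,\psi_1)$. For $\Psi\in\HH^1$, a termwise computation gives
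\[
\int_{\Sigma_T}f(t)\,\gamma_0\psi(T-t)\dd\Gamma\dd t=\langle w'(T),\psi_0\rangle+\langle w(T),\psi_1\rangle\,.
\]
By the usual criterion for the inclusion of ranges, traction controllability is equivalent to
\begin{equation}\label{eq:obs}
\|\Psi\|_{\HH^0}\le C\|\gamma_0\psi\|_{L^2(\Sigma_T)}\qquad\mbox{for every }\Psi\in\HH^1\,.
\end{equation}
We allow complex data from now on.

If $\Psi\in\HH^0$ then $\int_0^t\psi$ is continuous with values in $V^1$. So $\gamma_0\psi$ is a distribution in time which depends continuously on $\Psi$, and the operator $\mathcal O\Psi=\gamma_0\psi$, defined whenever this distribution is in $L^2(\Sigma_T)$, is closed. We shall obtain~(\ref{eq:obs}) on its whole domain. This gives controllability also in the sense of~\cite{P18}, i.e.\ surjectivity of the closure of the control map defined on smooth controls.

\begin{Lemma}\label{lem:memory}
If $\Psi\in\HH^s$, $0\le s\le11/4$, then $\gamma_0(\psi-\phi)\in H^{s+1/4}(0,T;L^2(\Gamma_1))$. The map $\Psi\mapsto\gamma_0(\psi-\phi)$ is compact from $\HH^0$ to $L^2(\Sigma_T)$.
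\end{Lemma}
\Proof The difference $z=\psi-\phi$ has null initial data and solves $z''=Az+G$, where $G=b\psi+K*\psi$. Duhamel's formula is a Volterra equation for $\psi$, which gives $\psi\in C(V^s)\cap C^1(V^{s-1})$. The same holds for $G$, since $(K*\psi)'=K\psi_0+K*\psi'$. Using Duhamel's formula again, and then $z'''=Az'+G'$, we get
\[
z\in C(V^{s+1})\cap C^1(V^s)\cap C^3(V^{s-2})\,,
\]
with continuous dependence on $\Psi$. By interpolation, $z\in H^{s+1/4}(0,T;V^{3/4})$. For $s=0$, Ascoli's theorem gives compactness in $C([0,T];V^{3/4})$.\fine

We can now prove statement~1 of Theorem~\ref{teo:main}. If $T<T_N$, the rays issued from a nonempty open set of interior data stay in $\overline\Omega\setminus\Gamma_1$ for $0\le t\le T$. Almost all of them have only transversal reflections, finite in number~\cite{ZZ}. Gaussian beams of high order along one such ray~\cite{Ral} give data $\Psi\in\HH^1$, of norm one in $\HH^0$ and weakly convergent to zero, such that $\gamma_0\phi\to0$ in $L^2(\Sigma_T)$. By Lemma~\ref{lem:memory} also $\gamma_0\psi\to0$, and~(\ref{eq:obs}) fails.

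\begin{Remark}\label{rem:deformation}{\rm
Let $L=\Delta$. Then~(\ref{eq:memory}) is not deformation controllable for $T<T_D$. In fact, the proof of Lemma~\ref{lem:memory}, applied to the Dirichlet problem with $s=1$, shows that $\Psi\mapsto\gamma_1(\psi-\phi)$ is compact from $H^1_0(\Omega)\times L^2(\Omega)$ to $L^2(\Sigma_T)$. So deformation controllability of~(\ref{eq:memory}) at time $T$ gives the observability inequality for~(\ref{eq:wave}) up to a compact term. The compactness--uniqueness argument of~\cite{BLR} removes this term at any larger time, and Theorem~\ref{teo:BG} gives $T\ge T_D$.\fine}
\end{Remark}

The next lemma reduces the positive statement to the spaces
\[
W_h={\rm span}\,\{\varphi_n:\ |\mu_n-1/h|\le2h^{-1/8}\}\,.
\]
The localization in frequency follows~\cite{LebS}, and the treatment of the memory adapts the compactness arguments of~\cite{Kim,P14}. Deformation controllability is not used.

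\begin{Lemma}\label{lem:reduction}
Suppose that, for some $T'<T$ and all small $h$,
\begin{equation}\label{eq:window}
\|v_0\|\le C\big\|\gamma_0e^{-it\sqrt{-A}}v_0\big\|_{L^2(\Sigma_{T'})}\qquad\mbox{for every }v_0\in W_h\,.
\end{equation}
Then the inequality in~(\ref{eq:obs}) holds on the domain of $\mathcal O$.
\end{Lemma}
\Proof Choose a real $\beta\in C_c^\infty(-1,1)$ with $\sum_k\beta(\cdot-k)^2=1$. For large $|k|$ let $B_k$ be the Fourier multiplier in time with symbol $\beta(|\tau|^{7/8}{\rm sgn}\,\tau-k)$, and let $h_k=|k|^{-8/7}$. Then $B_k\phi=e^{\pm it\sqrt{-A}}v_k$ with $v_k\in W_{h_k}$. Inequality~(\ref{eq:window}) holds for both signs, by conjugation, and on any interval $I'$ of length $T'$. We take $I'$ compact in $(0,T)$, and $\zeta\in C_c^\infty(0,T)$ equal to $1$ near $I'$.

The $j$-th derivative of the symbol of $B_k$ is $O(|k|^{-j/7})$. So, away from $t=0$, its convolution kernel is $O(|kt|^{-M})$ for every $M$, with all its derivatives. Moreover $\gamma_0\phi$ is a tempered distribution which depends continuously on $\Psi\in\HH^{-1}$. Hence
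\[
\|v_k\|\le C\|B_k(\zeta\gamma_0\phi)\|_{L^2(\R\times\Gamma_1)}+C_M|k|^{-M}\|\Psi\|_{\HH^{-1}}\,.
\]
We square, multiply by $h_k^{-2s}$ and sum. For every $s\ge0$ and $\Psi\in\HH^0$ we find
\begin{equation}\label{eq:relaxed}
\|\Psi\|_{\HH^s}\le C_s\|\zeta\gamma_0\phi\|_{H^s(\R;L^2(\Gamma_1))}+C_s\|\Psi\|_{\HH^{-1}}\,,
\end{equation}
and the left side is finite whenever the right side is.

The case $s=0$ and Lemma~\ref{lem:memory} give the required inequality up to compact terms. Since $\mathcal O$ is closed, its kernel has finite dimension, and the compact terms can be dropped if this kernel is trivial.

Let $\mathcal O\Psi=0$, so that $\gamma_0\phi=-\gamma_0(\psi-\phi)$ on $(0,T)$. If $\Psi\in\HH^s$ with $0\le s\le11/4$, Lemma~\ref{lem:memory} and~(\ref{eq:relaxed}) give $\Psi\in\HH^{s+1/4}$. So $\Psi\in\HH^3$ and $\psi\in C^2([0,T];V^1)$. It follows that $\gamma_0\psi_0=\gamma_0\psi_1=0$ and that
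\[
\gamma_0A\psi=\gamma_0(\psi''-b\psi-K*\psi)=0\,.
\]
Thus the kernel is invariant under $(\psi_0,\psi_1)\mapsto(A\psi_0,A\psi_1)$. If it is not trivial, it contains an eigenvector of this map. We then have an eigenfunction of $A$ with null Cauchy data on $\Gamma_1$, contrary to elliptic unique continuation.\fine

\section{The proof that the system is controllable}\label{sec:proof}
Let $T>T_N$ satisfy~(\ref{eq:H}). Then~(\ref{eq:H}) holds also for some $T'\in(T_N,T)$, since a limit of rays which lie in $\overline\Omega$ and have a tangency with $\Gamma_0$ has the same two properties. We prove~(\ref{eq:window}) for this $T'$.

If it fails, there are a sequence $h\to0$ and unit vectors $v_0\in W_h$ such that $u=e^{-it\sqrt{-A}}v_0$ satisfies $\gamma_0u\to0$ in $L^2(\Sigma_{T'})$. We omit the index of the sequence and pass to subsequences when needed. Let $v(t)=e^{ithA/2}v_0$. The identity
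\[
\frac{h\mu^2}2=\mu-\frac1{2h}+\frac h2\Big(\mu-\frac1h\Big)^2
\]
shows that $v-e^{it/(2h)}u$ is $O(h^{3/4})$ in $L^2(\Omega)$. By~(\ref{eq:traceineq}) its trace is $O(h^{1/4})$. Hence
\begin{equation}\label{eq:v}
g:=\gamma_0v\to0\ \mbox{ in }L^2(\Sigma_{T'})\,,\qquad \|(h^2A+1)v(t)\|\le Ch^{7/8}\,.
\end{equation}

We extend $v$ by zero outside $\Omega$ and denote by $m$ its semiclassical measure:
\[
\int q\dd m=\lim\int\langle q(t,\cdot)^wv(t),v(t)\rangle\dd t\,,\qquad q\in C_c^\infty\big((0,T')\times\R^{2d}\big)\,.
\]
It is also the measure of $u$. It is not zero, because $\|v(t)\|=1$ and $h^{1/4}v$ is bounded in $H^{1/4}(\R^d)$. It is carried by the set where $x\in\overline\Omega$ and $p=1/2$. In fact, the boundary terms in $(h^2L+1)u$ tend to zero in the semiclassical $H^{-2}$ norm, since $\gamma_0u$ on $\Gamma_1$ and $h\gamma_1u$ on $\Gamma_0$ are bounded in $L^2$ in time and space (the latter by the classical direct inequality).

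We recall the propagation theorem for the Dirichlet condition~\cite{GL,Burq}, which is local and applies to $u$: \emph{near $\Gamma_0$, the support of $m$ is a union of generalized bicharacteristics.} The next lemma gives propagation at all the other points, in a much stronger form.

We move the origin of time to any point of $(0,T')$, and we fix a tube whose interval $I$ lies in the translated interval. We put $y_*=F_0v(0)$.

\begin{Lemma}\label{lem:free}
We have $\langle U(-t)v(t)-y_*,e_\rho\rangle=\Delta_0(t,\rho)+\Delta_1(t,\rho)$, where
\[
\int_N\sup_{t\in I}|\Delta_0(t,\rho)|^2\dd\hat\rho\to0\,,\qquad \int_N\int_J|\Delta_1(t,\rho)|^2\dd t\dd\hat\rho\le C\ep\,.
\]
\end{Lemma}
\Proof We take
\[
\Delta_0=\langle v(t),F_0U(t)e_\rho\rangle-\langle v(0),F_0e_\rho\rangle\,,\qquad \Delta_1=\langle v(t),(1-F_0)U(t)e_\rho\rangle\,.
\]
For $y\in{\rm dom}\,P$, Green's formula in $\Omega$ reads
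\begin{equation}\label{eq:green}
\langle v,Py\rangle=-\tfrac{h^2}2\langle Av,y\rangle-\tfrac h2\langle g,h\gamma_1y\rangle\,.
\end{equation}
Therefore $\partial_t\Delta_0=-\frac i2\langle g(t),h\gamma_1F_0U(t)e_\rho\rangle$. The times outside $J$ give a negligible contribution, by (b). On $J$ we use the Schwarz inequality and~(\ref{eq:omega}):
\[
\Big(\int_J|\partial_t\Delta_0|\dd t\Big)^2\le C\int_J\frac{|\langle g(t),h\gamma_1F_0U(t)e_\rho\rangle|^2}{\omega(\Phi_t\rho)}\dd t\,.
\]
By~(\ref{eq:schur}), the integral of the right side over $N$ is at most $C\int_I\|g\|^2\dd t$, which tends to zero.

Since $1-F_0=\ep^{-1}(P-\frac12)F_1$, formula~(\ref{eq:green}) gives
\[
\Delta_1=-\frac1{2\ep}\langle(h^2A+1)v,F_1U(t)e_\rho\rangle-\frac\ep2\langle g,h\gamma_1F_1U(t)e_\rho\rangle\,.
\]
We estimate the first term by~(\ref{eq:parseval}) and~(\ref{eq:v}), and the second by~(\ref{eq:schur}) and $\omega\le C/\ep$. The result is $\int_N|\Delta_1|^2\dd\hat\rho\le Ch^{3/4}+C\ep\|g(t)\|^2$.\fine

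Let $m_*$ be a semiclassical measure of $y_*$, i.e.\ a weak limit of $|\langle y_*,e_\rho\rangle|^2\dd\hat\rho$. Lemma~\ref{lem:free} and Egorov's theorem show that, for $t$ in the interior of $J$ and on $\Phi_t(N)$,
\begin{equation}\label{eq:transport}
m={\rm d}t\otimes(\Phi_t)_*m_*\,.
\end{equation}
Applied to short tubes, this proves that the support of $m$ is locally invariant at every point of $\Omega\cup\Gamma_1$. Together with the propagation theorem at $\Gamma_0$, it follows that the support contains a trajectory defined on the whole interval $(0,T')$. The corresponding ray lies in $\overline\Omega$, and so it is never tangent to $\Gamma_0$ by~(\ref{eq:H}).

If $T'>T_D$ this is already a contradiction. In general we need the following result, which is proved at the end of the section.

\begin{Lemma}\label{lem:key}
Let $(0,\rho_*)$ belong to the support of $m$ and let $[0,S]$ lie in the interior of $I$. Then there is $\rho\in N$ such that $r(\Phi_t\rho)>0$ for $0\le t\le S$.
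\end{Lemma}

We apply it to an arc of length $S>T_N$ of the ray just found, starting at a point outside $\Gamma_0$. If $N$ is small, the ray issued from $\rho$ has speed close to $1$. So it is longer than $T_N$, and it lies in $\overline\Omega\setminus\Gamma_1$. This contradicts the definition of $T_N$. Hence~(\ref{eq:window}) holds, and Lemma~\ref{lem:reduction} gives statement~2 of Theorem~\ref{teo:main}.

The proof of Lemma~\ref{lem:key} uses two lemmas on \emph{affine operators}, by which we mean the selfadjoint operators $\ell^w$ with $\ell$ real and affine on $\R^{2d}$. All the objects in these lemmas may vary along the sequence.

\begin{Lemma}\label{lem:unc}
Let $R_1$, $R_2$ be affine operators with $[R_1,R_2]=i\kappa$, and let $\|y\|\le1$. If $\one_{R_1\le0}\,y\to0$ and $\one_{R_2\le0}\,y\to0$, then
\[
\one_{R_1+R_2\le M|\kappa|^{1/2}}\;y\to0\qquad\mbox{for every }M\ge0\,.
\]
\end{Lemma}
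\Proof When $\kappa=0$ the operators commute and $\one_{R_1+R_2\le0}\le\one_{R_1\le0}+\one_{R_2\le0}$. Otherwise we may assume $\kappa>0$. By the Stone--von Neumann theorem, $\kappa^{-1/2}(R_1,R_2)$ is unitarily equivalent to a direct sum of copies of the pair $(x,D_x)$ in $L^2(\R)$, where $D_x=-i\partial_x$. So it suffices to find, for every $\eta>0$, a constant $C$ such that in $L^2(\R)$
\[
\|\one_{x+D_x\le M}\,y\|^2\le\eta\|y\|^2+C\|\one_{x\le0}\,y\|^2+C\|\one_{D_x\le0}\,y\|^2\,.
\]
If there is none, we have unit vectors $y_k$ for which the last two norms tend to zero while the left side is at least $\eta$. A weak limit point vanishes on a half line, and so does its Fourier transform. By the theorem of F. and M. Riesz, $y_k\to0$ weakly.

Let $q(x)=\zeta(x)e^{ix^2/2}$, where $\zeta$ is smooth, equal to $0$ for $x\le-1$ and to $1$ for $x\ge0$. Since $x+D_x=e^{-ix^2/2}D_xe^{ix^2/2}$,
\[
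\|\one_{x+D_x\le M}\,y_k\|=\|\one_{D_x\le M}\;q\;\one_{D_x>0}\,y_k\|+o(1)\,.
\]
The oscillatory integral $\hat q(\xi)=\int\zeta(x)e^{i(x^2/2-x\xi)}\dd x$ is continuous. It decays rapidly for $\xi\to-\infty$, as the phase then has no stationary point on the support of $\zeta$. So the kernel $\hat q(\xi-\xi')$ is square integrable on $\{\xi\le M,\ \xi'>0\}$. The operator on the right is therefore compact, and the right side tends to zero, a contradiction.\fine

We say that $R\gg\delta^2$ \emph{on} $y$ if $\one_{R\le M\delta^2}\,y\to0$ for every $M$.

\begin{Lemma}\label{lem:pert}
Let $y$ be $\delta$-concentrated at $\sigma$ and let $\ell$ be real and affine, with bounded gradient. Let $R$ be selfadjoint and such that $\|(R-\ell^w)\tilde y\|=O(\delta^2)$ for every family $\tilde y$ which is $\delta$-concentrated at $\sigma$. Then $R\gg\delta^2$ on $y$ if and only if $\ell^w\gg\delta^2$ on $y$.
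\end{Lemma}
\Proof For $|s|\le1$, the operator $e^{is\ell^w/\delta^2}$ is a translation in phase space by $O(h/\delta^2)=O(\delta)$, so it preserves $\delta$-concentration at $\sigma$. Duhamel's formula gives
\[
\big\|\big(e^{isR/\delta^2}-e^{is\ell^w/\delta^2}\big)y\big\|\le C|s|\,,
\]
and this is trivial for $|s|>1$. Let $\theta$ be smooth and monotone, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,+\infty)$. From
\[
\theta(\tau)-\theta(\tau')=\frac1{2\pi}\int\widehat{\theta'}(s)\,\frac{e^{is\tau}-e^{is\tau'}}{is}\dd s
\]
we get $\|\theta(R/(M\delta^2))y-\theta(\ell^w/(M\delta^2))y\|\le C/M$. So, if $\ell^w\gg\delta^2$ on $y$, then $\limsup\|\one_{R\le M\delta^2}\,y\|\le C/M$. The left side is nondecreasing in $M$, hence it is zero. The converse is proved in the same way.\fine

\paragraph{\underline{The proof of Lemma~\ref{lem:key}}}
There are three steps.

\medskip\noindent\emph{Step 1: we find a concentrated free wave which passes.}
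We fix a real Schwartz function $\chi\ne0$ on $\R^{2d}$ whose Fourier transform has compact support. Let $N_0$ be the ball with the same center as $N$ and half its radius. For $\alpha\in N_0$ we define
\[
X_\alpha=\int\chi\Big(\frac{\rho-\alpha}\delta\Big)\langle\,\cdot\,,e_\rho\rangle\,e_\rho\dd\hat\rho\,,\qquad y_\alpha=X_\alpha y_*\,,\qquad {\rm d}\tilde\alpha=\delta^{-2d}\dd\alpha\,.
\]
The part $\rho\notin N$ of the integral is negligible. The Weyl symbol of $X_\alpha$ is $\chi_h((z-\alpha)/\delta)$, where $\chi_h$ is the convolution of $\chi$ with a Gaussian of width $\ep/\delta$. So $\chi_h\to\chi$ in the Schwartz space, and $\hat\chi_h$ has the same support as $\hat\chi$.

Let $t\in J$ and let the symbols $q_\alpha$ satisfy
\begin{equation}\label{eq:cell}
|\partial^\beta q_\alpha(z)|\le C_{\beta,k}\,\delta^{-|\beta|}\langle(z-\Phi_t\alpha)/\delta\rangle^{-k}\qquad\mbox{for all }\beta,\ k\,.
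\end{equation}
Then $\int_{N_0}(q_\alpha^w)^*q_\alpha^w\dd\tilde\alpha$ has its symbol in a bounded subset of $S_{1/3}$, and so
\begin{equation}\label{eq:square}
\int_{N_0}\|q_\alpha^wG\|^2\dd\tilde\alpha\le C\|G\|^2\,.
\end{equation}
Let $Z_{\alpha,1},Z_{\alpha,2},\dots$ enumerate the finite products, the empty one included, of the components of $\delta^{-1}(z-\alpha)^w$. The symbol of $Z_{\alpha,j}X_\alpha$ satisfies~(\ref{eq:cell}) with $t=0$. This gives the first of the estimates
\begin{equation}\label{eq:moments}
\int_{N_0}\|Z_{\alpha,j}y_\alpha\|^2\dd\tilde\alpha\le C_j\,,\qquad \int_{N_0}\|y_\alpha\|^2\dd\tilde\alpha\ge c>0\,.
\end{equation}
The second follows from G\aa rding's inequality. In fact, the principal symbol of $\int_{N_0}X_\alpha^*X_\alpha\dd\tilde\alpha$ is nonnegative, and is bounded away from zero on a fixed neighborhood of $\rho_*$, while $\rho_*$ belongs to the support of $m_*$ by~(\ref{eq:transport}).

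For $t\in J$, let $Y_{\alpha,t}$ be the operator with Weyl symbol
\[
\chi_h\big(\Phi_t'(\alpha)^{-1}(z-\Phi_t\alpha)/\delta\big)\,,
\]
where $\Phi_t'$ is the Jacobian matrix. By (c) and Taylor's formula for $\Phi_t^{-1}$, up to a negligible operator,
\[
U(t)X_\alpha U(-t)=Y_{\alpha,t}+\delta\,q^w_{\alpha,t}\,,
\]
where $q_{\alpha,t}$ satisfies~(\ref{eq:cell}) uniformly in $t$ (recall that $h/\delta^2=\delta$). Since $\hat\chi_h$ has a fixed compact support, the kernel of $Y_{\alpha,t}$ vanishes at distances larger than $Ch/\delta=C\delta^2$ from the diagonal. But $v(t)=0$ where $r<0$. Hence there is $C_*>0$ such that
\[
Y_{\alpha,t}\,v(t)=0\qquad\mbox{where }r<-C_*\delta^2\,.
\]
We write $y_*=U(-t)v(t)-[U(-t)v(t)-y_*]$ and use~(\ref{eq:parseval}). Up to a negligible term,
\[
\|\one_{r<-C_*\delta^2}U(t)y_\alpha\|^2\le C\delta^2\|q^w_{\alpha,t}v(t)\|^2+C\int_N\chi\Big(\frac{\rho-\alpha}\delta\Big)^2|\Delta_0+\Delta_1|^2\dd\hat\rho\,.
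\]
We introduce the quantity
\[
\mathcal E(y)=\sup_{t_0}\ \frac1\delta\int_{J\cap[t_0-\delta,t_0+\delta]}\|\one_{r<-C_*\delta^2}U(t)y\|^2\dd t\,.
\]
We bound the average of $|\Delta_0|^2$ by its supremum, and in the other two terms we extend the time integral to $J$. Lemma~\ref{lem:free} and~(\ref{eq:square}) give
\[
\int_{N_0}\mathcal E(y_\alpha)\dd\tilde\alpha\le C\delta+C\ep/\delta+o(1)=:\eta_h\to0\,.
\]
By~(\ref{eq:moments}), the function $\eta_h^{-1}\mathcal E(y_\alpha)+\sum_j2^{-j}C_j^{-1}\|Z_{\alpha,j}y_\alpha\|^2$ has integral at most $2$. So it is smaller than $(4/c)\|y_\alpha\|^2$ for some $\alpha=\alpha_h\in N_0$. For this $\alpha$, the function $y=y_\alpha/\|y_\alpha\|$ has the following properties:
\begin{equation}\label{eq:good}
\|y\|=1\,,\qquad y\mbox{ is $\delta$-concentrated at }\alpha\,,\qquad \mathcal E(y)\to0\,.
\end{equation}

\medskip\noindent\emph{Step 2: this wave passes with a margin.}
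Let $J_0$ be the set of $t\in[0,S]$ such that ${\rm dist}\,(x(t),\Gamma_0)\ge2c_0$. For small $h$ its $\delta$-neighborhood lies in $J$. We claim that, for any choice of $t=t_h\in J_0$,
\begin{equation}\label{eq:margin}
r\gg\delta^2\quad\mbox{on }U(t)y\,.
\end{equation}
The functions $y(s)=U(t+s)y$, $|s|\le\delta$, are $\delta$-concentrated at $\sigma=\Phi_t\alpha$. We may assume that $\sigma$ converges. If $r$ is positive at the limit, (\ref{eq:margin}) is clear. It cannot be negative there, because $\mathcal E(y)\to0$. In the remaining case we pass, by a unitary change of variables, to a fixed chart in which $r=x_d$.

Let $Q$ be the Taylor polynomial of degree two of $p$ at $\sigma$. By (a), $\|(P-Q^w)y(s)\|\le C\delta^3=Ch$. Duhamel's formula gives
\[
y(s)=e^{-isQ^w/h}y(0)+O(\delta)\,,\qquad |s|\le\delta\,.
\]
Since $Q$ is quadratic, $e^{isQ^w/h}\,x_d\,e^{-isQ^w/h}$ is exactly an affine operator. Its symbol is $x_d$ composed with the flow of $Q$, which has the form
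\[
k_s=x_d+s\,\partial_{\xi_d}Q+s^2\tilde k_s
\]
with $\tilde k_s$ affine and with bounded coefficients. By~(\ref{eq:good}) there are $s_+\in[\delta/2,\delta]$ and $s_-\in[-\delta,-\delta/2]$ such that
\[
\one_{k^w_{s_\pm}<-C_*\delta^2}\;y(0)\to0\,.
\]
The Poisson bracket of $k_{s_+}$ and $k_{s_-}$ has modulus $(s_+-s_-)\partial^2_{\xi_d}p(\sigma)+O(\delta^2)\ge c\delta$. So the commutator of the two operators has modulus at least $ch\delta=c\delta^4$.

We choose $c_\pm\in[1/3,2/3]$ with $c_++c_-=1$ and $c_+s_++c_-s_-=0$. Lemma~\ref{lem:unc} applies to the two operators $c_\pm(k^w_{s_\pm}+2C_*\delta^2)$, and shows that their sum is $\gg\delta^2$ on $y(0)$. This sum is $x_d+\delta^2\tilde k^w$, where $\tilde k$ is affine with bounded coefficients. Lemma~\ref{lem:pert} with $R=x_d$ now gives~(\ref{eq:margin}).

\medskip\noindent\emph{Step 3: a ray passes too.}
For $t\in J_0$, let $\ell_t$ be the Taylor polynomial of degree one of $r\circ\Phi_t$ at $\alpha$. By (a) and (c), Lemma~\ref{lem:pert} applies to $\ell_t$ and $R=U(-t)\,r\,U(t)$. So~(\ref{eq:margin}) gives $\ell_t^w\gg\delta^2$ on $y$, for any choice of $t=t_h\in J_0$. By a diagonal argument there are numbers $M_h\to+\infty$, $M_h\le1/\delta$, such that
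\begin{equation}\label{eq:uniform}
\sup_{t\in J_0}\|\one_{\ell_t^w\le M_h\delta^2}\,y\|\to0\,.
\end{equation}
Let $\mathcal B\subset N$ be the closed ball with center $\alpha$ and radius $M_h^{1/4}\delta$. On $\mathcal B$ we have, for small $h$,
\[
|\ell_t-r\circ\Phi_t|\le CM_h^{1/2}\delta^2<M_h\delta^2\,.
\]

Suppose that the conclusion of Lemma~\ref{lem:key} is false. Then for every $\rho\in\mathcal B$ there is $t\in[0,S]$ with $r(\Phi_t\rho)\le0$. This $t$ belongs to $J_0$, since $r>0$ within the distance $4c_0$ from $\Gamma_0$. Hence the compact convex sets $\mathcal B\cap\{\ell_t\ge M_h\delta^2\}$, $t\in J_0$, have empty intersection. By Helly's theorem this is already true for $2d+1$ times $t_j$.

So the image of $\mathcal B$ under the map with components $\ell_{t_j}-M_h\delta^2$ is a compact convex set which does not meet the closed positive orthant. Separating the two sets, we find numbers $c_j\ge0$, not all zero, such that
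\[
\ell:=\sum_jc_j\,(\ell_{t_j}-M_h\delta^2)<0\qquad\mbox{on }\mathcal B\,.
\]
We discard the null terms and use~(\ref{eq:uniform}). At most $2d$ applications of Lemma~\ref{lem:unc}, with $M=0$, give
\[
\one_{\ell^w\le0}\,y\to0\,.
\]
On the other hand, $\ell(\alpha)<-M_h^{1/4}\delta|\nabla\ell|$ because $\ell$ is negative on $\mathcal B$, while $\|(\ell^w-\ell(\alpha))y\|\le C\delta|\nabla\ell|$ by~(\ref{eq:good}). Chebyshev's inequality gives
\[
\|\one_{\ell^w>0}\,y\|\le CM_h^{-1/4}\to0\,.
\]
The last two limits contradict $\|y\|=1$. This proves Lemma~\ref{lem:key}, and with it Theorem~\ref{teo:main}.\fine

\begin{thebibliography}{99}
\bibitem{BLR} C. Bardos, G. Lebeau, J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. \emph{SIAM J. Control Optim.} 30 (1992), 1024--1065.
\bibitem{BHT} A. Barnett, A. Hassell, M. Tacy, Comparable upper and lower bounds for boundary values of Neumann eigenfunctions and tight inclusion of eigenvalues. arXiv:1512.04165.
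\bibitem{Burq} N. Burq, Mesures semi-classiques et mesures de d\'efaut. S\'eminaire Bourbaki, \emph{Ast\'erisque} 245 (1997), 167--195.
\bibitem{BG97} N. Burq, P. G\'erard, Condition n\'ecessaire et suffisante pour la contr\^olabilit\'e exacte des ondes. \emph{C. R. Acad. Sci. Paris S\'er. I} 325 (1997), 749--752.
\bibitem{BG20} N. Burq, P. G\'erard, Stabilization of wave equations on the torus with rough dampings. \emph{Pure Appl. Anal.} 2 (2020), 627--658.
\bibitem{CHT} H. Christianson, A. Hassell, J. Toth, Exterior mass estimates and $L^2$ restriction bounds for Neumann data along hypersurfaces. \emph{Int. Math. Res. Not.} (2015), 1638--1665.
\bibitem{DG} S. Dyatlov, C. Guillarmou, Microlocal limits of plane waves and Eisenstein functions. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 47 (2014), 371--448.
\bibitem{DZ} S. Dyatlov, M. Zworski, Quantum ergodicity for restrictions to hypersurfaces. \emph{Nonlinearity} 26 (2013), 35--52.
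\bibitem{GaL} J. Galkowski, M. L\'eautaud, Control from an interior hypersurface. arXiv:1711.03939.
\bibitem{GL} P. G\'erard, \'E. Leichtnam, Ergodic properties of eigenfunctions for the Dirichlet problem. \emph{Duke Math. J.} 71 (1993), 559--607.
\bibitem{Kim} J. U. Kim, Control of a second-order integro-differential equation. \emph{SIAM J. Control Optim.} 31 (1993), 101--110.
\bibitem{LT} I. Lasiecka, R. Triggiani, Exact controllability of the wave equation with Neumann boundary control. \emph{Appl. Math. Optim.} 19 (1989), 243--290.
\bibitem{Leb} G. Lebeau, Control for hyperbolic equations. \emph{Journ\'ees \'Equations aux d\'eriv\'ees partielles} (1992), 1--24.
\bibitem{LebS} G. Lebeau, Contr\^ole de l'\'equation de Schr\"odinger. \emph{J. Math. Pures Appl.} 71 (1992), 267--291.
\bibitem{MS} R. Melrose, J. Sj\"ostrand, Singularities of boundary value problems I. \emph{Comm. Pure Appl. Math.} 31 (1978), 593--617.
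\bibitem{P14} L. Pandolfi, \emph{Distributed systems with persistent memory. Control and moment problems.} Springer, 2014.
\bibitem{P18} L. Pandolfi, Controllability of a linear system with persistent memory via boundary traction. arXiv:1809.07557.
\bibitem{Ral} J. Ralston, Gaussian beams and the propagation of singularities. In \emph{Studies in partial differential equations}, MAA Stud. Math. 23 (1982), 206--248.
\bibitem{Tacy} M. Tacy, The quantization of normal velocity does not concentrate on hypersurfaces. \emph{Comm. Partial Differential Equations} 42 (2017), 1749--1780.
\bibitem{Tat} D. Tataru, On the regularity of boundary traces for the wave equation. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} 26 (1998), 185--206.
\bibitem{Ts} B. Tsirelson, How often is the coordinate of a harmonic oscillator positive? arXiv:quant-ph/0611147.
\bibitem{ZZ} S. Zelditch, M. Zworski, Ergodicity of eigenfunctions for ergodic billiards. \emph{Comm. Math. Phys.} 175 (1996), 673--682.
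\bibitem{Zw} M. Zworski, \emph{Semiclassical analysis.} American Mathematical Society, 2012.
\end{thebibliography}
\end{document}
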